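# CROSS: (Combine Recent and Older Samples to Score) and the limits of anomaly scoring in Gaussian streams with drift and outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

An anomaly detector outputs scores, but its guarantees on drifting streams are usually obtained by bounding the error in a fitted parameter. We ask, *'How accurately can the scores themselves be computed?'* We study the Gaussian model of Sankararaman et al. (2022), with known covariance and dimension $d\ge2$. Regret counts disagreements with a detector that knows the current mean, averaged over false alarm levels. If the mean travels a distance $V$ in $T$ rounds and $\Upsilon$ rounds are corrupted, we prove that every algorithm can be forced to incur regret of order
$$\min\{T,\ \sqrt T+d^{-1/6}T^{2/3}V^{1/3}+d^{-1/6}T^{1/3}V^{2/3}+\Upsilon\}.$$
We propose CROSS, which attains this rate within a factor $O(\log^4T)$ without knowing $V$ or $\Upsilon$. Thus a larger dimension makes scoring under drift easier, although it makes tracking the mean harder. For a single round of a long, uncorrupted stream with fast, steady drift, we determine the minimax error up to constants. It contains a logarithm to the power $2/3$.

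## 1. Introduction

A streaming anomaly detection (AD) system scores each arriving point and raises an alarm when the score is large. Sankararaman et al. (2022) formalized this task for streams with drift and adversarial corruptions. In their Gaussian setting, the ideal score of $X_t$ is its distance $\|X_t-\mu_t\|$ to the current mean, and an algorithm reports $\|X_t-\theta_t\|$ for an estimate $\theta_t$. They observe that two detectors behave alike when their scores are close. They then adopt the parameter error $\|\theta_t-\mu_t\|$, which bounds the score difference, as a proxy.

For their algorithm FITNESS they state parameter regret $\widetilde O(\sqrt{dT})$ on stationary streams and $\widetilde O(d^{1/3}T^{2/3}V^{1/3})$ under steady drift of total length $V$. For $\Upsilon\ge1$ large corruptions without drift, they state $\widetilde O(\sqrt{dT\Upsilon})$. The drift rate is the right one for the proxy (Remark 4.3). It is sub-linear only when the mean moves by much less than $1/d$ per round.

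We determine how far these guarantees improve when the proxy is replaced by the quantity it stands for. Up to logarithmic factors, accurate scoring remains possible until the mean moves by $d^{1/4}$ per round, and no further.

### 1.1. Main Contributions

All results concern Gaussian noise with known covariance, $d\ge2$, and the regret of Definition 3.3.

- We prove minimax lower bounds for drift measured by path length and by total variation (Theorem 4.1). The path length rate has an elbow at $V=T$. Beyond it, the main obstacle is estimating the size of one's own error.
- We construct drifts on many coupled time scales, which force an extra factor $\log^{2/3}(d^{1/4}/v)$ in the error of a single round at speed $1\le v\ll d^{1/4}$ (Theorem 4.2). This is tight up to constants once the history is long enough (Proposition 6.4).
- We show that two natural designs lose a power of $d$. One scores against a model fitted to the past. The other applies any calibration to the residual of a linear filter with deterministic weights (Section 5).
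- We propose CROSS, which matches both regret lower bounds up to logarithms, knowing neither the drift nor the number of corruptions (Theorem 6.3).

For an uncorrupted stream with $V=T\ge d$, the worst-case errors per round compare as follows.

| Task and method | Error per round |
|---|---|
| Estimating the mean, any method | $\Omega(d^{1/3})$ |
| Scoring against a model fitted to the past | $\Omega(1)$ |
| Scoring with a calibrated linear filter | $\Omega(d^{-1/10})$ |
| Scoring, best possible | $\widetilde\Theta(d^{-1/6})$ |

## 2. Related Work

**Tracking under drift.** Rates of the form $T^{2/3}V^{1/3}$ go back at least to Besbes et al. (2015). Baby and Wang (2019) and Gafni et al. (2026) track a mean under squared loss. Sankararaman and Narayanaswamy (2023) extend the FITNESS framework to heavy tails. These works measure optimization or parameter error. To our knowledge, minimax rates for the score of a drifting high-dimensional stream were not known.

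**Sequential detection.** Heinrichs et al. (2025) give an outlier test for non-stationary series with asymptotic guarantees. Tang et al. (2026) bound change point detection delays under contamination. Liang et al. (2026) study the coverage regret of conformal prediction under drift. Our benchmark is instead the oracle's decision on each individual point.

**Functional estimation.** Our tools come from this literature. Inner products between distinct samples underlie the high-dimensional tests of Bai and Saranadasa (1996) and Chen and Qin (2010). The signed weights in CROSS are Smolyak's (1963) construction, applied to pairs of time lags. Robins et al. (2008) use a related hyperbolic truncation for nonlinear functionals. Wang et al. (2008) find an elbow caused by an unknown mean in variance function estimation. We select windows by the method of Lepski (1990), in the form of Goldenshluger and Nemirovski (1997). Our quadratic lower bounds use the method of two priors (Ingster and Suslina, 2003; Tsybakov, 2009).

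## 3. Problem Setting

### 3.1. Notations and Definitions

Throughout, $d\ge2$, $T\ge3$ and $L:=\log(eT)$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

**Definition 3.1 ($\Upsilon$ corrupted stream).** The observations are $X_t=\mu_t+Z_t+c_t$ for $t\le T$. The means $\mu_t\in\mathbb R^d$ are deterministic, and the $Z_t$ are i.i.d. $\mathcal N(0,I_d)$. At most $\Upsilon$ of the vectors $c_t$ are non-zero, where $\Upsilon\le T$ is an integer. The corruptions may depend on the entire noise sequence.

Any known non-singular covariance reduces to this case by whitening.

**Definition 3.2 (Drift complexities).** The path length and the total variation drift are
$$V(\mu):=\sum_{t=2}^T\|\mu_t-\mu_{t-1}\|,\qquad \Phi(\mu):=\sum_{t=2}^T\mathrm{TV}\big(\mathcal N(\mu_t,I),\mathcal N(\mu_{t-1},I)\big).$$
The sequence $\mu$ has *speed at most $v$* if $\|\mu_t-\mu_{t-1}\|\le v$ for all $t$.

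Sankararaman et al. (2022) use both complexities. They lead to different rates here, so we treat both.

### 3.2. Performance Measure

At time $t$, a possibly randomized algorithm sees $X_t$ and outputs a score $S_t\ge0$. This agrees with the FITNESS protocol: there $\theta_t$ may depend on $X_t$, so $\|X_t-\theta_t\|$ can take any non-negative value. The oracle score is $S_t^*:=\|X_t-\mu_t\|$. A score $s$ has p-value $p(s):=\mathbb P(\|Z_1\|>s)$.

**Definition 3.3 (Scoring regret).** Let $r_t:=|p(S_t)-p(S_t^*)|$ and $R_T:=\sum_{t=1}^Tr_t$.

At false alarm level $\alpha$, a detector raises an alarm when its p-value is at most $\alpha$. Hence $R_T$ is the number of rounds on which the algorithm and the oracle disagree, averaged over $\alpha$ uniform in $(0,1)$. Since $r_t\le2|S_t-S_t^*|$ (Lemma 8.1), our lower bounds also apply to raw score differences. Unlike the FITNESS regret, $R_T$ includes corrupted rounds, so missed anomalies count.

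## 4. Lower Bounds

Define
$$\mathcal R_V:=\min\{T,\ \sqrt T+d^{-1/6}T^{2/3}V^{1/3}+d^{-1/6}T^{1/3}V^{2/3}+\Upsilon\},$$
$$\mathcal R_\Phi:=\min\{T,\ \sqrt{T(1+\Phi)}+d^{-1/6}T^{2/3}\Phi^{1/3}+\Upsilon\}.$$

**Theorem 4.1.** *Fix budgets $V,\Phi,\Upsilon$ and any algorithm, which may know them. There is an $\Upsilon$ corrupted stream with $V(\mu)\le V$ on which $\mathbb ER_T\gtrsim\mathcal R_V$. There is also one with $\Phi(\mu)\le\Phi$ on which $\mathbb ER_T\gtrsim\mathcal R_\Phi$.*

In words, drift causes two errors. An estimation error $e$ changes the squared score by $\|e\|^2-2\langle Z_t,e\rangle$. The inner product cannot be recovered, and it produces the $V^{1/3}$ term. The quantity $\|e\|^2$ can be partly recovered, and what remains produces the $V^{2/3}$ term.

The next result identifies the second error exactly, for a single round.

**Theorem 4.2.** *There is an absolute constant $x_0$ with the following property. Let $v\ge1$ and $x:=d^{1/4}/v\ge x_0$. For every algorithm and every round $t$, some uncorrupted stream of speed at most $v$ has*
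$$\mathbb Er_t\gtrsim\Big(\frac{\log x}{x}\Big)^{2/3}=d^{-1/6}v^{2/3}\log^{2/3}\!\big(d^{1/4}/v\big).$$

The construction couples the direction of motion at lag about $2^a$ with that at lag about $w/2^a$, for order $\log w$ values of $a$. The effects of these couplings on the squared score add linearly. The evidence for them adds only in squares.

**Remark 4.3.** For comparison, any online estimates $\theta_t$ satisfy $\sum_t\mathbb E\|\theta_t-\mu_t\|\gtrsim\min\{T\sqrt d,\ d^{1/3}T^{2/3}V^{1/3}\}$ on some uncorrupted stream with $V(\mu)\le V$. This follows from a standard argument. For $V\le T$, it is larger than the drift term of $\mathcal R_V$ by a factor of order $\sqrt d$.

Proofs are in Section 9.

## 5. Natural Approaches That Fail

### 5.1. Fitting a Model and Then Scoring

**Proposition 5.1.** *Suppose $S_t=\|X_t-\theta_t\|$, where $\theta_t$ is any function of $X_1,\dots,X_{t-1}$. Then on some uncorrupted stream with $V(\mu)\le V$,*
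$$\mathbb ER_T\gtrsim\min\{T,\ d^{1/6}T^{1/3}V^{2/3}\}.$$

Such a detector has linear regret at $V=Td^{-1/4}$, where $\mathcal R_V\asymp\sqrt T+Td^{-1/4}$.

### 5.2. Linear Filters with Calibration

One may try to repair the score by recalibrating it. The next class contains fixed sliding windows, exponential averages and local polynomial fits, each followed by an arbitrary calibration fixed in advance.

**Proposition 5.2.** *Suppose $S_t=f_t\big(X_t-\sum_{i=1}^{t-1}\alpha_{t,i}X_{t-i}\big)$. The scalars $\alpha_{t,i}$ and measurable functions $f_t$ are deterministic, and may be tuned to $d,T,V$. If $1/d\le V/T\le d^{1/4}$, then on some uncorrupted stream with $V(\mu)\le V$,*
$$\mathbb ER_T\gtrsim d^{-1/10}T^{3/5}V^{2/5}.$$

Proofs are in Section 10. Windows chosen using the current sample, as in FITNESS, fall outside these two classes. Theorems 4.1 and 4.2 still apply to them.

## 6. The CROSS Algorithm

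Fix a round $t$. For an odd lag $i$ and an even lag $j$, put
$$g_{ij}:=\langle X_t-X_{t-i},\ X_t-X_{t-j}\rangle .$$
Let $P_a$ be the uniform distribution on the first $2^a$ odd lags, and $Q_b$ that on the first $2^b$ even lags, for $a,b\ge0$. At *level* $J\ge0$, with window $w=2^J$, define the signed weights
$$K_J(i,j):=\sum_{a+b=J}P_a(i)Q_b(j)-\sum_{a+b=J-1}P_a(i)Q_b(j).$$
Level $J$ is *available* if $2w<t$.

**Algorithm 1 (CROSS).** The inputs are $T$ and a sufficiently large absolute constant $\lambda$. Output $0$ in the first two rounds. In each round $t\ge3$:

1. Set $B:=\lambda L^{3/2}(\sqrt d+\|X_t-X_{t-1}\|)$.
2. Let $\bar g_{ij}$ be the projection of $g_{ij}$ onto $[g_{12}-B,\ g_{12}+B]$.
3. For each available $J$, compute $\widehat F_J:=\sum_{i,j}K_J(i,j)\bar g_{ij}$ and $\mathcal I_J:=\{y:|y-\widehat F_J|\le7LB\,2^{-J/2}\}$.
4. Take the largest available $J$ with $\mathcal I_0\cap\dots\cap\mathcal I_J\ne\emptyset$. Let $\widehat F$ be the midpoint of this intersection.
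5. Output $S_t:=\sqrt{\max(\widehat F,0)}$.

Round $t$ uses $O(t\log t)$ pairs of lags and takes $O(dt\log t)$ time.

### 6.1. Regret Guarantee for CROSS

**Definition 6.1.** An available level $J$ is *admissible* at round $t$ if both conditions hold.

- (A1) For some $M\ge0$ with $(M+M^2)w^{3/2}\le\sqrt d$, we have $\|\mu_{t-i}-\mu_t\|\le Mi$ for all $i\le2w$.
- (A2) For every $n\le2w$, at most $n/(4\sqrt w)$ of the rounds $t-n,\dots,t-1$ are corrupted.

**Theorem 6.2.** *Fix $t$. Let $U$ be a spherically symmetric random vector independent of $Z_1,\dots,Z_{t-1}$. With probability at least $1-1/T$, the following holds for all corruptions of earlier rounds. If $X_t=\mu_t+U$ and $J$ is admissible, then*
$$|S_t^2-S_t^{*2}|\lesssim L^3(\sqrt d+S_t^*)\,2^{-J/2}\qquad\text{and}\qquad r_t\lesssim L^32^{-J/2}.$$

The choice $U=Z_t$ covers normal points. The theorem also covers an anomaly of any size in an independent, uniformly random direction.

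**Theorem 6.3.** *On every $\Upsilon$ corrupted stream with $V(\mu)\le V$ and $\Phi(\mu)\le\Phi$, CROSS satisfies $\mathbb ER_T\lesssim L^4\min\{\mathcal R_V,\mathcal R_\Phi\}$.*

### 6.2. A Single Level Is Optimal under Fast, Steady Drift

**Proposition 6.4.** *Let $v$ and $x$ be as in Theorem 4.2, and let $t>2x^{4/3}$. Let $J$ be the largest integer with $(J+1)8^J\le x^4$. Define $S_t^2$ as the positive part of $\sum_{i,j}K_J(i,j)g_{ij}$. On every uncorrupted stream of speed at most $v$, we have $\mathbb Er_t\lesssim(\log x/x)^{2/3}$.*

Proofs are in Sections 11 and 12.

### 6.3. The Key Idea in CROSS

At speed $v$, the product $g_{ij}$ estimates $S_t^{*2}$ with bias at most $v^2ij$. Averaging over a square of $w\times w$ lags, as a sliding window does, incurs bias of order $v^2w^2$.

The weights $K_J$ live on the region $ij\le4w$, so the bias is only of order $v^2w\log w$. Their marginals are nevertheless uniform on $w$ lags, so the noise is nearly that of the full window. At an admissible level, all uncorrupted products in this region are close to one another. Clipping them therefore limits the influence of outliers without adding bias.

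## 7. Conclusions and Future Work

We determined the minimax scoring regret of Gaussian streams with known covariance, up to logarithms. For $V\le T$, the parameter proxy overstates the cost of drift by a factor of order $\sqrt d$.

Three questions remain. Theorem 4.2 concerns one round, and we do not know the exact logarithm in the cumulative regret. The lower bound $\Upsilon$ uses losses on corrupted rounds, and the optimal corruption term may be smaller if only normal points are counted. Finally, we have not treated an unknown or drifting covariance.

# APPENDIX

## 8. Supporting Lemmas

**Lemma 8.1.**

*(i) If $Y\sim\mathcal N(y,sI_d)$ with $s>0$, then $\|Y\|$ has density at most $2/\sqrt s$, and $\mathbb P(\|Y\|^2\ge sd/10)\ge0.4$.*

*(ii) For $s,s'\ge0$, we have $|p(s')-p(s)|\lesssim|s'^2-s^2|/(\sqrt d+s)$.*

*(iii) If $p(s)\in[0.01,0.99]$, then $|p(s')-p(s)|\gtrsim\min\{1,|s'-s|\}$.*

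*Proof.* Let $f_n(s)\propto s^{n-1}e^{-s^2/2}$ be the $\chi_n$ density. Its mode is $m=\sqrt{n-1}$.

(i) The inequality $\log(1+z)\ge z-z^2/2$ gives $f_n(m+y)\ge f_n(m)e^{-y^2}$ for $y\ge0$. Integrating gives $f_n\le2/\sqrt\pi\le2$. The law of $\|Y\|/\sqrt s$ is a Poisson mixture of the laws $\chi_{d+2k}$, $k\ge0$. This proves the density bound. It also shows that $\|Y\|^2/s$ stochastically dominates $\chi_d^2$. By Paley–Zygmund, $\mathbb P(\chi_d^2\ge d/10)\ge0.81\,d/(d+2)\ge0.4$.

(ii) We have $f_d(s)=sf_{d-1}(s)/\mathbb E\chi_{d-1}\lesssim s/\sqrt d$. Hence $|p(s')-p(s)|\lesssim|s'^2-s^2|/\sqrt d$. Also, $|p(s')-p(s)|\le2|s'-s|\le2|s'^2-s^2|/s$. Take the smaller bound.

(iii) Since $f_d$ is log-concave, $u\mapsto f_d(p^{-1}(u))$ is concave on $(0,1)$. The variance of $\chi_d$ is at most $1$, so Chebyshev's inequality gives $\sup f_d\ge3/16$. Thus $f_d(p^{-1}(u))\ge\frac3{16}\min\{u,1-u\}$. If $p(s')\in[0.005,0.995]$, integrate this bound. Otherwise, $|p(s')-p(s)|\ge0.005$. □

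In the lower bounds, the stream is uncorrupted unless stated otherwise, and $\mu$ is drawn from a prior independently of the noise.

**Lemma 8.2.** *Let $\mathcal C$ be a class of mean sequences with $\mathbb P(\mu\notin\mathcal C)\le1/50$. Suppose $\mathbb P(|S_t-S_t^*|\ge\eta)\ge1/10$ for every $t$ in a set $\mathcal T$. Then some $\mu\in\mathcal C$ has $\sum_{t\in\mathcal T}\mathbb Er_t\gtrsim|\mathcal T|\min\{1,\eta\}$.*

*Proof.* The variable $p(S_t^*)$ is uniform. So the events $\mu\in\mathcal C$, $p(S_t^*)\in[0.01,0.99]$ and $|S_t-S_t^*|\ge\eta$ hold together with probability at least $3/50$. Lemma 8.1(iii) gives $\mathbb E[r_t\mathbf 1(\mu\in\mathcal C)]\gtrsim\min\{1,\eta\}$. Sum over $t$ and choose a $\mu\in\mathcal C$ that attains the average. □

**Lemma 8.3.** *Suppose $A,A'\succeq I$ and $\|A-A'\|_F\le1/(2\sqrt d)$. Then $\mathrm{TV}(\mathcal N(0,A)^{\otimes d},\mathcal N(0,A')^{\otimes d})\le1/4$.*

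*Proof.* With $D=A-A'$, the two Kullback–Leibler divergences sum to $\frac d2\mathrm{tr}(DA^{-1}DA'^{-1})\le\frac d2\|D\|_F^2\le1/8$. Apply Pinsker's inequality. □

**Lemma 8.4.** *Let $S_t$ depend only on data $W$ and independent randomness, and let $Y$ be a function of $W$. Suppose two priors $\pi_0,\pi_1$ satisfy the following.*

1. *The two laws of $W$ are within total variation $1/4$.*
2. *Under $\pi_k$, we have $Y=Z_t+\sqrt{\kappa_k}\,G$, where $G\sim\mathcal N(0,I_d)$ is independent of $Z_t$ and $0\le\kappa_0<\kappa_1\le1$.*
3. *The gap $\gamma:=(\kappa_1-\kappa_0)d$ satisfies $\gamma\ge100\sqrt{\kappa_1d}$.*

*Set $\eta:=\min\{1,\gamma/(100\sqrt d)\}$. Under the equal mixture of the priors, $\mathbb P(|S_t-S_t^*|\ge\eta)\ge1/3$.*

*Proof.* Under $\pi_k$, the variable $\|Y\|^2-S_t^{*2}$ has mean $\kappa_kd$ and variance $2\kappa_k^2d+4\kappa_kd\le6\kappa_1d$. It is therefore within $\gamma/4$ of $\kappa_kd$ with probability at least $0.99$. Also, $S_t^*\le10\sqrt d$ with probability at least $0.99$.

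On these events, $|S_t-S_t^*|<\eta$ implies $|S_t^2-S_t^{*2}|\le21\sqrt d\,\eta<\gamma/4$. The test that selects the $\kappa_kd$ closest to $\|Y\|^2-S_t^2$ then identifies $k$. By condition 1, every test errs with probability at least $3/8$. Finally, $3/8-0.02\ge1/3$. □

## 9. Lower Bound Proofs from Section 4

Split time into consecutive blocks of length $w$, the last possibly shorter. Let $\pi(w,\tau)$ be the prior whose means are constant on blocks and i.i.d. $\mathcal N(0,\tau I)$ across blocks. There are at most $T/w$ boundaries, and none if $w\ge T$. Thus $\mathbb EV(\mu)\le(T/w)\sqrt{2\tau d}$, and Markov's inequality gives
$$\mathbb P\big(V(\mu)>100(T/w)\sqrt{\tau d}\big)\le1/50.\tag{1}$$
Moreover, $\Phi(\mu)\le\min\{V(\mu),T/w\}$.

### 9.1. Proof of Theorem 4.1

**Step 1: the linear terms.** Use $\pi(w,1/w)$. Given $X_1,\dots,X_t$, the mean $\mu_t$ is Gaussian with covariance $I/(w+n)$. Here $n\le w$ counts the samples seen in the current block. By Lemma 8.1(i), the conditional density of $S_t^*=\|X_t-\mu_t\|$ is at most $2\sqrt{2w}$. Hence
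$$\mathbb P\big(|S_t-S_t^*|\ge1/(10\sqrt w)\big)\ge0.4.$$
Lemma 8.2 gives regret $\gtrsim T/\sqrt w$ whenever the drift budget holds with probability at least $49/50$. By (1), we may take
$$w=\min\big\{T,\ \lceil(100T\sqrt d/V)^{2/3}\rceil\big\},\tag{2}$$
with $w=T$ if $V=0$. This gives the lower bounds $\sqrt T$ and $\min\{T,d^{-1/6}T^{2/3}V^{1/3}\}$.

The same choice works with $\Phi$ in place of $V$. For the $\Phi$ budget we may also take $w=\min\{T,\lceil T/\Phi\rceil\}$. This gives $\min\{T,\sqrt{T\Phi}\}$.

**Step 2: the quadratic term.** Let $v=V/T$. If $v<1$, Step 1 already dominates this term. If $v\ge1$ and $d$ is bounded by an absolute constant, Step 1 gives regret $\gtrsim T$. So assume that $v\ge1$ and $d$ is large. Set
$$u=\lceil(50d^{1/4}/v)^{2/3}\rceil,\qquad \tau=1/(2u\sqrt d).$$
Use blocks of length $u$. Independently in each block, toss a fair coin, and let the mean be $0$ or a draw from $\mathcal N(0,\tau I)$ accordingly. Then $\mathbb EV(\mu)\le Td^{1/4}u^{-3/2}\le V/50$.

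Fix $t$, and obtain $\pi_0,\pi_1$ by conditioning on the coin of its block. Earlier blocks are independent of this block and have the same law under both priors. Within the block, the $d$ coordinate sequences are i.i.d., with covariance $I$ or $I+\tau\mathbf 1\mathbf 1^\top$. The Frobenius distance is at most $u\tau$, so Lemma 8.3 applies.

Apply Lemma 8.4 with $W=(X_1,\dots,X_t)$, $Y=X_t$, $\kappa_0=0$ and $\kappa_1=\tau$. Since $u\le15d^{1/6}$, we have $\gamma=\sqrt d/(2u)\ge10^4$ for large $d$, which is condition 3. Lemma 8.2 now gives regret
$$\gtrsim T/u\gtrsim\min\{T,\ d^{-1/6}T^{1/3}V^{2/3}\}.$$

**Step 3: corruptions.** Compare the uncorrupted stream $\mu\equiv0$ with the stream $\mu\equiv\nu$ in which $c_t=-\nu$ for $t\le\Upsilon$. Both show $X_t=Z_t$ for $t\le\Upsilon$. In each such round, the two losses sum to at least $|p(\|Z_t\|)-p(\|Z_t-\nu\|)|$. Its expectation tends to $1/2$ as $\|\nu\|\to\infty$. So for large $\nu$, one of the streams has expected regret at least $\Upsilon/5$.

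Taking the largest of these lower bounds proves the theorem. □

*Proof of Remark 4.3.* In Step 1, Lemma 8.1(i) gives $\|\theta_t-\mu_t\|^2\ge d/(20w)$ with probability at least $0.4$. Discard the event $V(\mu)>V$, sum over $t$, and use (2). □

### 9.2. Proof of Theorem 4.2

Let $n$ be the largest integer with $48\,n\,64^n\le x^4$, and put $w=4^n$. For large $x_0$,
$$n\ge150,\qquad n\asymp\log x,\qquad w\asymp(x^4/\log x)^{1/3},\qquad n\le d/12.$$

**The priors.** For lags $i\ge0$, define
$$\phi_a(i):=\min\{2^a,(2^{a+1}-i)_+\}.$$
Let $\xi_0,\dots,\xi_{n-1}$ be i.i.d. $\mathcal N(0,I/d)$. The priors $\pi_\pm$ set
$$\mu_{t-i}=\frac v2\sum_{a=0}^{n-1}\big(\phi_a(i)\pm\phi_{2n-a}(i)\big)\xi_a\qquad(0\le i<t),$$
and keep the mean constant after round $t$.

The difference $\phi_a(i)-\phi_a(i+1)$ equals $1$ for $2^a\le i<2^{a+1}$ and vanishes otherwise. These ranges are disjoint, so the speed is at most $\frac v2\max_a\|\xi_a\|$. By Chebyshev's inequality, this exceeds $v$ with probability at most $2n/(9d)\le1/50$.

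**The priors are hard to distinguish.** The coordinate sequences of the data are i.i.d. centered Gaussians with covariance at least $I$. The two covariances differ by
$$D=\frac{v^2}{2d}(\Gamma+\Gamma^\top),\qquad \Gamma:=\sum_{a<n}\phi_a\phi_{2n-a}^\top,$$
restricted to lags below $t$. Since $\langle\phi_a,\phi_b\rangle\le2^{a+b+\min(a,b)+1}$,
$$\|\Gamma\|_F^2=\sum_{a,b<n}\langle\phi_a,\phi_b\rangle\langle\phi_{2n-a},\phi_{2n-b}\rangle\le4w^3\sum_{a,b<n}2^{-|a-b|}\le12nw^3.$$
The choice of $n$ gives $\|D\|_F^2\le12nw^3v^4/d^2\le1/(4d)$. Hence Lemma 8.3 applies.

**The scores differ.** Under $\pi_\pm$ we have $\mu_t\sim\mathcal N(0,\kappa_\pm I)$, where
$$\kappa_\pm d=\frac{v^2}4\sum_{a<n}(2^a\pm2^{2n-a})^2.$$
Therefore $\gamma=(\kappa_+-\kappa_-)d=nv^2w$, and $\kappa_+d\le2v^2w^2$.

From $48w^3v^4\le d$ and $v\ge1$, we get $\kappa_+\le1$. From $n\ge150$ and $v\ge1$, we get $\gamma\ge100\sqrt{\kappa_+d}$. So Lemma 8.4 applies with $Y=X_t$. Since
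$$\gamma/\sqrt d=nw/x^2\asymp(\log x/x)^{2/3},$$
Lemma 8.2 with $\mathcal T=\{t\}$ concludes the proof. □

## 10. Proofs from Section 5

*Proof of Proposition 5.1.* Use $\pi(w,1/w)$ with $w$ from (2). Given the past, $\mu_t-\theta_t$ is Gaussian with covariance $sI$, where $s\ge1/(2w)$. It is independent of $Z_t$. By Lemma 8.1(i) and symmetry, with probability at least $0.2$ we have both
$$\|\mu_t-\theta_t\|^2\ge d/(20w)\qquad\text{and}\qquad\langle Z_t,\mu_t-\theta_t\rangle\ge0.$$
On this event, $S_t^2\ge S_t^{*2}+d/(20w)$. Also, $S_t^*\le10\sqrt d$ except with probability $0.01$. Thus $S_t-S_t^*\gtrsim\sqrt d/w$ with probability at least $0.19$. Lemma 8.2 gives regret $\gtrsim T\min\{1,\sqrt d/w\}$, and (2) yields the claim. □

*Proof of Proposition 5.2.* Let $v=V/T$, and set
$$w=\lceil C(d/v^4)^{1/5}\rceil,\qquad \tau=10^5/\sqrt{dw},$$
where $C$ is a large absolute constant. Since $v\le d^{1/4}$, the claimed bound is of order $T/\sqrt w$.

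If $w>d$, Theorem 4.1 and $v\ge1/d$ already give regret $\gtrsim T/\sqrt d\ge T/\sqrt w$. So assume $w\le d$.

Use the equal mixture of $\pi_0$, under which $\mu\equiv0$, and $\pi_1=\pi(w,\tau)$. For large $C$, inequality (1) gives $\mathbb P(V(\mu)>V)\le1/50$.

Fix $t$, and let $Y$ be the argument of $f_t$. Let $s_k$ be the sum of the weights $\alpha_{t,i}$ that fall in the $k$-th block before the current one, with $k=0$ for the current block. Under each prior, $Y$ has the form required by Lemma 8.4, with
$$\kappa_0=\sum_i\alpha_{t,i}^2,\qquad\kappa_1=\kappa_0+\tau h,\qquad h=(1-s_0)^2+\sum_{k\ge1}s_k^2.$$

*Case $\kappa_0>1/(4w)$.* Under $\pi_0$ and given $Y$, the noise $Z_t$ is Gaussian with covariance $\frac{\kappa_0}{1+\kappa_0}I\succeq I/(5w)$. By Lemma 8.1(i), $|S_t-S_t^*|\ge1/(20\sqrt w)$ with probability at least $1/2$. Under the mixture, the probability is at least $1/4$.

*Case $\kappa_0\le1/(4w)$.* Cauchy–Schwarz gives $\sum_{k\ge0}s_k^2\le w\kappa_0\le1/4$, so $h\in[1/4,5/2]$. Since $w\ge C$, we have $\tau h\le1/(2\sqrt d)$. Thus $\kappa_1\le1$, and Lemma 8.3 applies to $W=Y$.

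The gap is $\gamma=\tau hd\ge25000\sqrt{d/w}$. As $w\le d$, this implies $\gamma^2\ge10^4(\kappa_0d+\gamma)=10^4\kappa_1d$. Lemma 8.4 then gives $|S_t-S_t^*|\ge1/\sqrt w$ with probability at least $1/3$.

In both cases the hypothesis of Lemma 8.2 holds with $\eta=1/(20\sqrt w)$. □

## 11. Proof of Theorem 6.2 and Proposition 6.4

### 11.1. Notations and Definitions

Write $F=\|U\|^2$, $\beta=\sqrt d+\|U\|$ and $m_i=\mu_{t-i}-\mu_t$. The statistics computed from an uncorrupted history are
$$\widetilde g_{ij}:=\langle U-m_i-Z_{t-i},\ U-m_j-Z_{t-j}\rangle,\qquad \widetilde F_J:=\sum_{i,j}K_J(i,j)\widetilde g_{ij}.$$
A pair $(i,j)$ is *used* at level $J$ if $P_a(i)Q_b(j)>0$ for some $a+b\le J$. Such a pair has $i,j\le2w$ and $ij\le4w$. The notation $\|\cdot\|_q$ denotes the $L^q$ norm conditional on $\|U\|$.

### 11.2. A Moment Bound

**Lemma 11.1.** *Suppose $J$ is available and $\|m_i\|\le Mi$ for all $i\le2w$. For $q\ge2$,*
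$$\|\widetilde F_J-F\|_q\lesssim q\beta\left(\sqrt{\frac{J+1}w}+\frac{(J+1)(M+M^2)w}{\sqrt d}\right).$$
*Every used pair satisfies $\|\widetilde g_{ij}-F\|_q\lesssim q\beta\big(1+(M+M^2)w/\sqrt d\big)$.*

*Proof.* The marginals of $K_J$ telescope to $P_J$ and $Q_J$. In particular, its entries sum to $1$. Also, $\sum_{i,j}|K_J(i,j)|\le2J+1$.

We have $\langle P_a,P_{a'}\rangle=\langle Q_a,Q_{a'}\rangle=2^{-\max(a,a')}$. Hence
$$\Big\|\sum_{a+b=J}P_a\otimes Q_b\Big\|_F^2=2^{-J}\sum_{a,a'=0}^J2^{-|a-a'|}\le\frac{3(J+1)}w.$$
Applying this at levels $J$ and $J-1$ gives $\|K_J\|_F\lesssim\sqrt{(J+1)/w}$.

Put $\bar m=\sum_i(P_J+Q_J)(i)\,m_i$ and $\bar Z=\sum_i(P_J+Q_J)(i)\,Z_{t-i}$. Then
$$\widetilde F_J-F=\sum_{i,j}K_J(i,j)\langle m_i,m_j\rangle-\langle U,\bar m\rangle-\langle U,\bar Z\rangle+N+H,$$
where
$$N=\sum_{i,j}K_J(i,j)\big(\langle m_i,Z_{t-j}\rangle+\langle Z_{t-i},m_j\rangle\big),\qquad H=\sum_{i,j}K_J(i,j)\langle Z_{t-i},Z_{t-j}\rangle.$$
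We bound the five terms in turn.

- Since $ij\le4w$, the first term is at most $4(2J+1)M^2w$ in absolute value.
- We have $\|\bar m\|\le4Mw$, and the direction of $U$ is uniform. So $\|\langle U,\bar m\rangle\|_q\lesssim\sqrt{q/d}\,\|U\|Mw$.
- The vector $\bar Z\sim\mathcal N(0,2I/w)$ is independent of $U$. So $\|\langle U,\bar Z\rangle\|_q\lesssim\sqrt{q/w}\,\|U\|$.
- The variable $N$ is a centered Gaussian. The product $P_a\otimes Q_b$ contributes standard deviation at most $M(2^{a+1}+2^{b+1})$. Summing the geometric series gives $\|N\|_q\lesssim\sqrt q\,Mw$.
- Odd and even lags are disjoint, so $\mathbb EH^2=d\|K_J\|_F^2$. A polynomial of degree two in Gaussian variables has $L^q$ norm at most $q-1$ times its $L^2$ norm (Janson, 1997, Chapter 5). So $\|H\|_q\lesssim q\sqrt{d(J+1)/w}$.

This proves the first claim. The second follows from the same expansion, with a point mass at $(i,j)$ in place of $K_J$. □

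*Proof of Proposition 6.4.* We have $w\le x^{4/3}$, so $J$ is available. Apply Lemmas 8.1(ii) and 11.1 with $U=Z_t$, $q=2$ and $M=v\ge1$. This gives
$$\mathbb Er_t\lesssim\sqrt{(J+1)/w}+(J+1)w/x^2.$$
Now substitute $J+1\asymp\log x$ and $w\asymp(x^4/\log x)^{1/3}$. □

### 11.3. Concluding the Proof of Theorem 6.2

Condition (A1) is deterministic. Take $q=3L$ in Lemma 11.1. By Markov's inequality, a variable exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}$. A union bound over at most $3T^2$ variables gives an event of probability at least $1-1/T$ on which
$$|\widetilde F_J-F|\le C_1L^2\beta/\sqrt w,\qquad|\widetilde g_{ij}-F|\le C_1L\beta,\qquad\|Z_{t-1}\|\le C_1\sqrt{dL}.\tag{3}$$
Here $C_1$ is absolute, and (3) holds for all available levels satisfying (A1) and all their used pairs. This event does not involve the earlier corruptions.

Work on this event, and let $J$ be admissible. Condition (A2) with $n=2$ shows that lags $1$ and $2$ are uncorrupted. Condition (A1) gives $\|m_1\|\le\sqrt d$. By the triangle inequality,
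$$\beta/\sqrt L\lesssim\sqrt d+\|X_t-X_{t-1}\|\lesssim\sqrt L\,\beta.$$
For a sufficiently large absolute $\lambda$, it follows that $2C_1L\beta\le B\lesssim L^2\beta$.

By (3), every used pair satisfies $|\widetilde g_{ij}-g_{12}|\le B$. Thus $\bar g_{ij}=\widetilde g_{ij}$ when both lags are uncorrupted, and $|\bar g_{ij}-\widetilde g_{ij}|\le2B$ otherwise.

By (A2), each $P_a$ and each $Q_b$ with index at most $J$ puts mass at most $1/(2\sqrt w)$ on corrupted lags. There are $2J+1$ products in $K_J$, and $J+1\le\log_2T$. Therefore
$$|\widehat F_J-F|\le\frac{C_1L^2\beta+2(2J+1)B}{\sqrt w}\le\frac{7LB}{\sqrt w}.$$
So $F\in\mathcal I_J$.

All smaller levels are also admissible, so $F\in\mathcal I_0\cap\dots\cap\mathcal I_J$. The algorithm consequently selects a level at least $J$, and $\widehat F\in\mathcal I_J$. Hence
$$|S_t^2-F|\le14LB/\sqrt w\lesssim L^3\beta/\sqrt w.$$
Lemma 8.1(ii) gives the bound on $r_t$. □

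## 12. Proof of Theorem 6.3

Let $w_t=2^J$ for the smallest level $J$ that is not admissible at round $t$. Apply Theorem 6.2 with $U=Z_t$ at level $J-1$. If $J=0$, use $r_t\le1$ instead. Corrupted rounds cost at most $\Upsilon$, and the failure events cost at most $1$ in expectation. Thus
$$\mathbb ER_T\lesssim1+\Upsilon+L^3\,\mathbb E\sum_tw_t^{-1/2}.\tag{4}$$

Define
$$M_t:=\sum_{s=2}^t\frac{\|\mu_s-\mu_{s-1}\|}{t-s+1},\qquad\epsilon_t:=\sum_{s<t}\frac{\mathbf 1(c_s\ne0)}{t-s}.$$
Then $\|\mu_{t-i}-\mu_t\|\le M_ti$ for every $i<t$. At most $n\epsilon_t$ of the previous $n$ rounds are corrupted. Harmonic sums give $\sum_tM_t\le LV$ and $\sum_t\epsilon_t\le L\Upsilon$.

**Path length.** The level with window $w_t$ is not admissible. So either $2w_t\ge t$, or $(M_t+M_t^2)w_t^{3/2}>\sqrt d$, or $\epsilon_t>1/(4\sqrt{w_t})$. Hence
$$w_t^{-1/2}\lesssim t^{-1/2}+d^{-1/6}\big(M_t^{1/3}+M_t^{2/3}\big)+\epsilon_t.$$
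Sum over $t$ using Jensen's inequality, and substitute in (4). Together with $R_T\le T$, this gives $\mathbb ER_T\lesssim L^4\mathcal R_V$.

**Total variation.** Define $M_t'$ like $M_t$, with each increment replaced by $\min\{1,\|\mu_s-\mu_{s-1}\|\}$. The total variation between unit-covariance Gaussians at distance $\delta$ is $\mathbb P(|\mathcal N(0,1)|\le\delta/2)\ge\min\{1,\delta\}/3$. Therefore $\sum_tM_t'\le3L\Phi$.

Suppose a window $w$ is available and $2wM_t'<1$. Then each of the last $2w$ increments is smaller than $1$, so none of them is truncated. Hence $\|\mu_{t-i}-\mu_t\|\le M_t'i$ for $i\le2w$, and $M_t'<1$. Condition (A1) then holds as soon as $2M_t'w^{3/2}\le\sqrt d$. It follows that
$$w_t^{-1/2}\lesssim t^{-1/2}+(M_t')^{1/2}+d^{-1/6}(M_t')^{1/3}+\epsilon_t.$$
Jensen's inequality, (4) and $R_T\le T$ give $\mathbb ER_T\lesssim L^4\mathcal R_\Phi$. □
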